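# Worst-Case Likelihood Gain of Additional Sources in Local Gaussian Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Gaussian modeling allows a number of active sources per time-frequency bin that is quadratic in the number of channels $I$. We determine how much likelihood this freedom can provide, for a known real or complex mixing matrix and a full-rank empirical covariance. Allowing $J$ active sources instead of $K\ge I$ raises the log-likelihood per bin by at most $\Phi(K)-\Phi(J)$, where $\Phi(K)=\sum_{i=1}^{I-1}\log(1+i/(K-I+1))$. This bound is exact for stereo mixtures. We construct mixtures, with of order $I^2$ sources, that attain it asymptotically whenever $K-I\gg\sqrt{I\log I}$ and $K\ll I^2/\log I$, and others that attain it up to an absolute constant for every $K$. In particular, the worst-case loss of the statistically sparse decomposition principle is of order $I\log I$, while $2I$ sources always come within $0.39$ nat per channel of the maximum likelihood.

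## 1 Introduction

In underdetermined source separation, $J$ sources are to be recovered from $I<J$ channels. In each time-frequency bin, the mixture and source coefficients are related by
$$x=As,$$
where the mixing matrix $A$ is real for instantaneous mixtures and complex for convolutive ones. The Statistically Sparse Decomposition Principle (SSDP) [2] selects $I$ sources from the local mixture covariance and inverts the corresponding columns of $A$. Vincent, Arberet and Gribonval [1] showed, in the stereo case, that this is Maximum Likelihood (ML) estimation in a Gaussian model with two nonzero variances. They then freed the variances and obtained up to three active sources per bin. They anticipated a larger improvement with more channels, since $I(I+1)/2$ sources could then be active. The model has since been extended to reverberant mixtures [3], and a noisy version of its criterion underlies sparse Bayesian learning [4].

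We ask how large this improvement can be, as measured by the criterion of [1], and how many sources are needed to obtain it.

The closest results that we know concern the selection of $K$ columns of a matrix. Greedy removal [5,6] and volume sampling [7,8] control the inverse of the selected covariance. For real $A$, leveraged volume sampling [8] turns a sum of rank-one matrices equal to $\mathrm{Id}$ into a random reweighted sum $R'$ of $K$ of them, with $\operatorname{tr}R'=I$ and $\mathbb E\,R'^{-1}\preceq\frac{K}{K-I+1}\mathrm{Id}$. Applied to the whitened ML solution, this bounds the improvement over $K$ sources by $I\log\frac{K}{K-I+1}$. That bound is $\log4$ for two sources in real stereo, where we obtain the exact value $\log(4/3)$. For $K\gg I$ it is asymptotically twice our $\Phi(K)$. The known lower bounds concern columns with fixed weights [6,7] or the extreme eigenvalues of reweighted sums [9,10]. A lower bound on the likelihood loss must control the whole spectrum for all choices of variances, over which the criterion is not convex. Such a bound is our main result.

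Section 2 defines the likelihood gain, and Section 3 bounds it from above. We construct mixtures that attain the bound asymptotically in Section 4 and treat the remaining values of $K$ in Section 5. Section 6 draws consequences for source separation and Section 7 concludes.

## 2 Likelihood gain of the free-variance model

Let $\beta=1$ and $d=I(I+1)/2$ in the real case, and $\beta=2$ and $d=I^2$ in the complex case. Throughout, $I\ge2$, the matrix $A$ has rank $I$ and columns $A_j$, and the empirical covariance $\hat R$ is positive definite. Variances $v\ge0$ give the covariance $R=R(v)=A\operatorname{Diag}(v)A^H$ and the criterion
$$L(v)=\operatorname{tr}(R^{-1}\hat R)-\log\det(R^{-1}\hat R)-I,\tag{1}$$
with $L=\infty$ if $R$ is singular. This is twice the divergence used in [1]. For circular complex coefficients, it is minus the log-likelihood per bin, up to a constant. When $A$ is real, replacing $\hat R$ by its real part changes $L$ by a constant, so we then take $\hat R$ real.

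We have $L=\sum_i\varphi(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\hat R^{-1}R$ and $\varphi(\lambda)=1/\lambda+\log\lambda-1\ge0$. Optimizing the overall scale gives
$$\min_{t>0}L(tv)=I\log\frac{\operatorname{tr}(R^{-1}\hat R)}{I}-\log\det(R^{-1}\hat R).\tag{2}$$

For $K\ge I$, let $m_K$ be the minimum of $L$ over the vectors with at most $K$ nonzero entries. It is attained, because the sublevel sets of (1) in $R$ are compact and finitely generated cones are closed. For $K=I$, optimizing the variances as in [1] gives
$$m_I=\min_B\Big[\sum_i\log C_{ii}-\log\det C\Big],\qquad C=B^{-1}\hat RB^{-H},\tag{3}$$
where $B$ ranges over the invertible $I\times I$ submatrices of $A$. This is the SSDP for $I=2$, and we keep the name for all $I$.

We define the *worst-case gain* of $J$ sources over $K$ as
$$G(I,J,K)=\sup_{A,\hat R}\,(m_K-m_J),$$
where $A$ has $J$ columns. It is nondecreasing in $J$, since columns may be repeated. By Carathéodory's theorem, some ML solution uses at most $d$ columns, and discarding the others cannot decrease $m_K$. Hence $G(I,J,K)=G(I,d,K)$ for $J\ge d$, and we assume $I\le K\le J\le d$ from now on.

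Our bounds are expressed in terms of $r_K=K-I+1$ and
$$\Phi(K)=\sum_{i=0}^{I-1}\log\Big(1+\frac i{r_K}\Big)=\log\frac{K!}{(K-I)!\,r_K^{\,I}}.\tag{4}$$
Direct computation gives
$$\Phi(K)-\Phi(J)=\sum_{i=0}^{I-1}\log\Big(1+\frac{i\,(r_J-r_K)}{r_K\,(r_J+i)}\Big).\tag{5}$$
Since $\log(1+i/r_K)\ge i/K$ and $r_K\ge1$, we also have
$$\max\Big(\frac{I^2}{4K},\ \log\frac{I!}{r_K^{\,I}}\Big)\le\Phi(K)\le\log I!.\tag{6}$$

## 3 Upper bound by source elimination

We bound the gain by removing one source at a time. Greedy removal was used for a trace criterion in [5,6], and the rank-one deletion formulas are those of [11]. Here we refit the variances before each removal, so that its cost depends only on the Wiener gain $p_j=v_jA_j^HR^{-1}A_j$ of the removed source. We call $v$ *stationary* if $L(v)<\infty$ and $\partial L/\partial v_j=0$ whenever $v_j>0$.

**Lemma 1.** *Let $v$ be stationary with $n>I$ nonzero entries. Removing the active source with the smallest Wiener gain and optimizing the overall scale increases $L$ by at most $\Phi(n-1)-\Phi(n)$.*

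*Proof.* Stationarity means that $v_jA_j^HR^{-1}\hat RR^{-1}A_j=p_j$ for all $j$. Summing gives $\operatorname{tr}(R^{-1}\hat R)=\sum_jp_j=I$. The smallest gain $p$ of an active source thus satisfies $p\le I/n<1$.

Removing that source multiplies $\det R$ by $1-p$. By the Sherman–Morrison formula, it changes the trace to $I+p/(1-p)$. By (2), the criterion increases by
$$h(p)=\log(1-p)+I\log\Big(1+\frac{p}{I(1-p)}\Big).$$
We have $h'(p)=(I-1)\big[\frac1{1-p}-\frac1{1-p+p/I}\big]\ge0$. Therefore
$$h(p)\le h(I/n)=I\log(n-I+1)-(I-1)\log(n-I)-\log n,$$
which equals $\Phi(n-1)-\Phi(n)$ by (4). ∎

Recall that the columns of $A$ form an *equiangular tight frame* if $AA^H=\mathrm{Id}$, their norms are equal, and $|A_j^HA_k|$ is the same for all $j\ne k$.

**Theorem 1.** *For $I\le K\le J\le d$,*
$$G(I,J,K)\le\Phi(K)-\Phi(J).$$
*Equality holds in each of the following cases:*

*(a) $J=I+1$;*

*(b) $I=2$;*

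*(c) $K=J-1$, $J\ge5I/2$, and an equiangular tight frame of $J$ vectors exists in dimension $I$ over the field considered.*

*Proof.* A vector attaining $m_n$ either has fewer than $n$ nonzero entries or is stationary with exactly $n$. In both cases $m_{n-1}-m_n\le\Phi(n-1)-\Phi(n)$, using Lemma 1 in the second. Summing over $K<n\le J$ gives the bound. For equality we may assume $K<J$.

(a) Let $A=[\mathrm{Id},-\mathbf 1]$ and $\hat R=AA^H$, so that $m_J=0$. Each column is minus the sum of the others. Hence $C=\mathrm{Id}+\mathbf 1\mathbf 1^T$ for every $B$ in (3), and $m_I=\log\frac{2^I}{I+1}=\Phi(I)-\Phi(I+1)$.

(b) Only the complex case with $J=4$ remains. Take $\hat R=\mathrm{Id}$ and $A_jA_j^H=\mathrm{Id}+y_j\cdot\sigma$. Here $\sigma$ is the vector of Pauli matrices, and the $y_j$ are the vertices of a regular tetrahedron inscribed in the unit sphere. Then $R$ is a multiple of $\mathrm{Id}+y\cdot\sigma$, with $y$ in the convex hull of the active vertices, and (2) equals $-\log(1-\|y\|^2)$. The squared distances from the center to the edges and faces are $1/3$ and $1/9$. Thus $m_2=\log(3/2)$, $m_3=\log(9/8)$ and $m_4=0$, in agreement with $\Phi(K)=\log\frac K{K-1}$.

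(c) Let $A$ be the frame, $\hat R=\mathrm{Id}$ and $v=\mathbf 1$. All Wiener gains equal $p=I/J\le2/5$. Removing any one source and rescaling gives a vector $v'$ with
$$L(v')=h(p)\le\log(1-p)+\frac p{1-p}<\varphi(2).$$
By equiangularity, the $J-1$ remaining partial derivatives at $v'$ are equal. They vanish because the scale is optimal. Every vector with $L<\varphi(2)$ satisfies $0\prec R\prec2\hat R$. As observed in [12], $L$ is convex on this convex region, since its second derivative in a Hermitian direction $X$ is $\operatorname{tr}[(2\hat R-R)R^{-1}XR^{-1}XR^{-1}]\ge0$. So $v'$ is optimal among the vectors omitting that source, and $m_{J-1}=h(I/J)$. ∎

Lemma 1 requires no global optimization. From any starting point with $n\ge K$ active sources and finite criterion, the following procedure loses at most $\Phi(K)-\Phi(n)$.

**Algorithm 1**

1. Decrease $L$ over the active variances until $v$ is stationary.
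2. If at most $K$ sources are active, stop.
3. Otherwise remove the active source with the smallest Wiener gain, rescale as in (2), and return to step 1.

## 4 Mixtures attaining the bound

We now construct a mixture that follows the model exactly, but for which no choice of $K$ sources and variances does appreciably better than the guarantee of Theorem 1. The mixing matrix is random. Lemma 2 compares the criterion, for arbitrary fixed variances, with a statistic whose law does not depend on them. Lemma 3 gives that statistic a tail bound strong enough for a union over all supports and variances.

For $R\succ0$ and $W\succ0$, let
$$\Psi(R)=I\log\frac{\operatorname{tr}R^{-1}}I+\log\det R,\qquad\Delta(W)=\sum_i\log(W^{-1})_{ii}+\log\det W.$$
The function $\Psi$ is (2) with $\hat R=\mathrm{Id}$. In both lemmas, $Z$ is an $I\times K$ matrix of independent standard Gaussian entries, real or circular complex, and $W=ZZ^H$. We write $\mu_K=\min(I,r_K)$.

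**Lemma 2.** *For each fixed $v$ with $K$ positive entries, there is a random matrix $W'$ with the same law as $W$ such that $\Psi(Z\operatorname{Diag}(v)Z^H)\ge\Delta(W')$ almost surely.*

*Proof.* Write $Z=W^{1/2}Q$. The law of $Z$ is invariant under right multiplication by orthogonal or unitary matrices, so $Q$ is independent of $W$. Diagonalize $Q\operatorname{Diag}(v)Q^H=U\operatorname{Diag}(\nu)U^H$, with $U$ a measurable function of $Q$, and set $W'=U^HWU$. Since $U$ is independent of $W$ and the law of $W$ is invariant under conjugation, $W'$ has the same law as $W$.

For $R=Z\operatorname{Diag}(v)Z^H$ we have
$$\operatorname{tr}R^{-1}=\sum_i\frac{(W'^{-1})_{ii}}{\nu_i},\qquad\det R=\det W'\prod_i\nu_i.$$
Apply the arithmetic–geometric mean inequality to the trace. The $\nu_i$ cancel, leaving $\Psi(R)\ge\Delta(W')$. ∎

**Lemma 3.** *Let $0<\varepsilon\le1$ and $u>0$. With probability at least $1-Ie^{-u}$,*
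$$\Delta(W)\ge\Phi(K)-\frac{I^2}K\Big(4\varepsilon+\frac{8u}{\varepsilon^2\mu_K^2}\Big).$$

*Proof.* Write $r=r_K$ and $\mu=\mu_K$. Since $K\le2\max(I,r)$,
$$\mu/r\le2I/K.\tag{7}$$
Split the row indexes into consecutive blocks of length $\lceil\varepsilon\mu\rceil$, the last one possibly shorter. There are at most $\min(I,2I/(\varepsilon\mu))$ blocks. Let $\ell=\ell(i)$ be the last index of the block containing $i$, so that $\ell-i\le\varepsilon\mu$.

Let $\sigma_i$ be the squared distance from row $i$ of $Z$ to the span of the rows $k<i$. Let $\tau_i$ be its squared distance to the span of the rows with $k<i$ or $k>\ell$. Then $\det W=\prod_i\sigma_i$. For each block $\mathcal B$, Hadamard's inequality and the Schur complement formula give
$$\prod_{i\in\mathcal B}(W^{-1})_{ii}\ge\det\big[(W^{-1})_{\mathcal{BB}}\big]=\prod_{i\in\mathcal B}\tau_i^{-1}.$$
Hence $\Delta(W)\ge-\sum_i\log Y_i$, where $Y_i=\tau_i/\sigma_i$.

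Condition on the rows with $k<i$ or $k>\ell$. Then $\tau_i$ and $\sigma_i$ are the squared norms of the projections of a Gaussian vector on nested subspaces of dimensions $r+\ell-i$ and $r+I-i$. So $Y_i$ has the Beta law with parameters
$$a=\beta(r+\ell-i)/2,\qquad b=\beta(I-\ell)/2,$$
with $Y_i=1$ if $b=0$. The earlier variables of the same block are determined by the conditioning. The $Y_i$ are therefore independent within each block. This is the classical factorization of Wilks' statistic [13].

The digamma function satisfies $\psi'(x)\ge1/x$. For $q=\beta\varepsilon r/2$, we get
$$\log\mathbb E\,Y_i^q=-\int_0^q[\psi(a+b+t)-\psi(a+t)]\,dt\le-q\log\Big(1+\frac b{a+q}\Big)\le-q\theta_i,$$
where $\theta_i=\log\big(1+\frac{I-\ell}{(1+2\varepsilon)r}\big)$. By Markov's inequality, each block satisfies
$$-\sum_{i\in\mathcal B}\log Y_i\ge\sum_{i\in\mathcal B}\theta_i-u/q$$
except with probability at most $e^{-u}$. A union bound over the blocks and (7) show that, with probability at least $1-Ie^{-u}$,
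$$\Delta(W)\ge\sum_i\theta_i-\frac{4Iu}{\varepsilon^2\mu r}\ge\sum_i\theta_i-\frac{I^2}K\cdot\frac{8u}{\varepsilon^2\mu^2}.$$

It remains to bound $\theta_i$. Put $x=(I-\ell)/r$, so that $x/(1+x)\le I/K$. Then
$$\theta_i\ge\log(1+x)-\frac{2\varepsilon x}{1+x}\ge\log\Big(1+\frac{I-i}r\Big)-\frac{\varepsilon\mu}r-\frac{2\varepsilon I}K.$$
Summing over $1\le i\le I$ and using (7) gives $\sum_i\theta_i\ge\Phi(K)-4\varepsilon I^2/K$. ∎

The accuracy of the construction is governed by
$$\eta_K=\frac{K\log I}{\mu_K^2}.$$
This quantity tends to zero exactly when $(K-I)/\sqrt{I\log I}\to\infty$ and $K\log I/I^2\to0$.

**Theorem 2.** *For all sufficiently large $I$, in both the real and complex cases, there are an $I\times d$ matrix $A$ and variances $v^\circ\ge0$ with the following properties. The matrices $A_jA_j^H$ are linearly independent, and $\hat R=R(v^\circ)$ satisfies $\|\hat R-\mathrm{Id}\|\le1/I$. Moreover, $m_d=0$, while for every $K\ge I$ with $\eta_K\le1$,*
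$$m_K\ge\Phi(K)-90\,\eta_K^{1/3}\,\frac{I^2}K.\tag{8}$$

*Proof.* We first let $A$ be a standard Gaussian matrix with $I^5$ columns and set $\hat R=I^{-5}AA^H$. Define the grid
$$\Gamma=\{I^{-6}(1+1/I)^k:\ 0\le k<I^3\}.$$
The following events have probability tending to one.

(i) All columns satisfy $1\le\|A_j\|^2\le I^2$. This follows from chi-square tail bounds, which are exponentially small in $I$.

(ii) We have $\|\hat R-\mathrm{Id}\|\le1/I$. This follows from Markov's inequality, since $\mathbb E\|\hat R-\mathrm{Id}\|_F^2\le2I^{-3}$.

(iii) For every $K\ge I$ with $\eta_K\le1$, and every $v$ with exactly $K$ nonzero entries, all in $\Gamma$,
$$\Psi(R(v))\ge\Phi(K)-84\,\eta_K^{1/3}I^2/K.$$
Indeed, there are at most $I^{8K}$ such vectors. Apply Lemmas 2 and 3 to each, with $\varepsilon=\eta_K^{1/3}$ and $u=10K\log I$. The total failure probability is at most $\sum_{K\ge I}I^{1-2K}$.

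Fix a matrix satisfying (i)–(iii), and fix $K$ with $\eta_K\le1$, so that $K\le I^2$. We claim that every $v$ with at most $K$ nonzero entries and $R=R(v)\succ0$ satisfies
$$\Psi(R)\ge\Phi(K)-84\,\eta_K^{1/3}I^2/K-2.\tag{9}$$
We may assume $\Psi(R)\le\Phi(K)\le I\log I$. Since $\Psi$ is scale invariant, we may also assume $\operatorname{tr}R^{-1}=I$. Then $R\succeq\mathrm{Id}/I$ and $\det R\le I^I$, so $\|R\|\le I^{2I}$. By (i), each $v_j$ is at most $I^{2I}$, which is below the largest element of $\Gamma$.

Choose $K$ indexes containing the support of $v$, and round these entries up to $\Gamma$. The new entries satisfy $v_j\le v'_j\le(1+1/I)v_j+I^{-6}$. By (i),
$$R\preceq R(v')\preceq(1+1/I)R+I^{-2}\mathrm{Id}\preceq(1+2/I)R.$$
Thus $\Psi(R(v'))\le\Psi(R)+2$, and (iii) gives (9).

By (2) and (ii),
$$L(v)\ge\Psi(R)-I\log\frac{I+1}{I-1}\ge\Psi(R)-3.$$
Since $\eta_K^{1/3}I^2/K\ge(I^2/K)^{2/3}\ge1$, this proves (8) for the large matrix.

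Finally, by Carathéodory's theorem, $\hat R$ is a nonnegative combination of $d$ of the matrices $A_jA_j^H$. Any $d$ of them are almost surely linearly independent. Keeping only these columns gives $m_d=0$ and cannot decrease $m_K$. ∎

The upper bound transfers this example to any smaller number of sources.

**Corollary 1.** *Fix $\delta>0$. Let $I\to\infty$ with $K\le J\le d$, $\eta_K\to0$ and $r_J\ge(1+\delta)r_K$. Then*
$$G(I,J,K)=(1+o(1))\,[\Phi(K)-\Phi(J)].$$
*In particular, $G(I,d,K)\sim\Phi(K)$ whenever $\eta_K\to0$.*

*Proof.* For the mixture of Theorem 2, Theorem 1 gives $m_J\le\Phi(J)$. Keep $J$ columns supporting a vector that attains $m_J$. By (8),
$$G(I,J,K)\ge\Phi(K)-\Phi(J)-o(I^2/K).$$
The fraction in (5) increases with $r_J$ and is at least $\frac{\delta i}{(1+\delta)K}$. Therefore $\Phi(K)-\Phi(J)\ge\frac{\delta I(I-1)}{4(1+\delta)K}$, and the error term is negligible. The last claim follows directly from (6), (8) and Theorem 1. ∎

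## 5 Order of the gain for every number of active sources

Theorem 2 gives no information when $K>I^2/\log I$. Two explicit mixtures cover this range up to a constant.

**Lemma 4.** *For all $I\le K\le d$, we have $G(I,d,K)\ge(d-K)/(400I^2)$. For sufficiently large $I$, we also have*
$$G(I,d,K)\ge\min\big(\tfrac12\log I,\ c_1I^2/K-1\big),$$
*where $c_1>0$ is an absolute constant.*

*Proof.* We have $\varphi(\lambda)\ge(\lambda-1)^2/8$ for $\lambda\le2$, and $\varphi(\lambda)\ge\max(1/8,\log\lambda-1)$ for $\lambda>2$. Split the spectrum of $\hat R^{-1/2}R\hat R^{-1/2}$ at $2$. If $\|\hat R\|\le5$, this gives $R-\hat R=E+P$ with $P\succeq0$ and
$$\|E\|\le5,\quad\|E\|_F^2\le200L,\quad\operatorname{rank}P\le8L,\quad\|P\|\le5e^{L+1}.\tag{10}$$
In both examples, $\hat R$ follows the model exactly, $e_i$ denotes a coordinate vector, and $v$ is any vector with at most $K$ nonzero entries and finite criterion.

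*First example.* Take the columns $e_i$ with variance $1$ and the columns $e_i+e_k$, $i<k$, with variance $1/I$. In the complex case, add the columns $e_i+\sqrt{-1}\,e_k$, $i<k$, with variance $1/I$. There are $d$ columns, and their covariance $\hat R$ has norm at most $5$.

Each variance of a column with two nonzero entries is, up to sign, the real or imaginary part of an off-diagonal entry of $R$. If $n_2$ of these variances vanish, then $\|R-\hat R\|_F^2\ge n_2/I^2$. The variance of $e_i$ is a signed sum of at most $2I$ real and imaginary parts of entries in row $i$. If $n_1$ of these vanish, the Cauchy–Schwarz inequality gives $\|R-\hat R\|_F^2\ge n_1/(2I)\ge n_1/I^2$.

Since $n_1+n_2\ge d-K$, we get $\|R-\hat R\|_F^2\ge(d-K)/(2I^2)$. Either $L\ge1/8$, or $P=0$ in (10). The first bound follows in both cases.

*Second example.* Take only the columns $e_i+e_k$, $i<k$, with variance $1/(I-1)$. Then $\hat R$ has unit diagonal and norm $2$, and its off-diagonal part has Frobenius norm at most $\sqrt2$. The matrix $R$ has nonnegative entries, satisfies $R_{ii}=\sum_{k\ne i}R_{ik}$, and has at most $2K$ nonzero off-diagonal entries.

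Suppose that $L\le\frac12\log I$. By (10), $\operatorname{tr}P=o(I)$ and $\operatorname{tr}R\ge I-o(I)$. An index with $R_{ii}>12$ satisfies $R_{ii}\le2P_{ii}$, so these diagonal entries sum to $o(I)$. Delete the corresponding rows and columns, and denote the resulting submatrices by primes.

For large $I$, the off-diagonal entries of $R'$ sum to at least $I/2$, so their Frobenius norm is at least $I/\sqrt{8K}$. The row sums of $R'$ are at most $24$, so $\|P'\|\le24+2+5=31$. Comparing off-diagonal parts in $R'=\hat R'+E'+P'$ yields
$$I/\sqrt{8K}\le\sqrt2+\sqrt{200L}+31\sqrt{8L}.$$
This implies $L\ge c_1I^2/K-1$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $2\le I\le K\le d$,*
$$c\,[\Phi(K)-\Phi(d)]\le G(I,d,K)\le\Phi(K)-\Phi(d).$$

*Proof.* The upper bound is Theorem 1. The first bound of Lemma 4 handles any finite set of values of $I$, so let $I$ be large. Put
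$$\eta_0=720^{-3},\qquad K_1=I-1+\Big\lceil\sqrt{2I\log I/\eta_0}\Big\rceil,\qquad K_2=\eta_0I^2/\log I.$$

If $K_1\le K\le K_2$, then $\eta_K\le\eta_0$. By (6) and (8), the mixture of Theorem 2 has $m_K\ge\Phi(K)/2$.

If $K<K_1$, the same mixture has $m_K\ge\Phi(K_1)/2\ge(\frac14-o(1))I\log I$ by (6), while $\Phi(K)\le I\log I$.

If $K>K_2$, then $r_K\ge K/2$ and $r_d\ge d/2\ge I^2/4$, so (5) gives $\Phi(K)-\Phi(d)\le4(d-K)/K$. For $K\ge c_1I^2/2$, the first bound of Lemma 4 suffices. For smaller $K$, the second bound is at least $\frac12\min(\eta_0,c_1)I^2/K$, which suffices because $d\le I^2$. ∎

## 6 Consequences for source separation

**Stereo mixtures.** By Theorem 1, the algorithm of [1] improves the log-likelihood of the SSDP by at most $\log(4/3)\approx0.29$ nat per bin, whatever the number of sources. Three sources of equal power whose directions are $60$ degrees apart attain this value. For convolutive stereo mixtures, the exact worst-case gain is $\log(3/2)$ over two sources and $\log(9/8)$ over three.

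**Many channels.** Corollary 1 and (4) give the following asymptotic values.

| Number of active sources | $G(I,d,K)$ as $I\to\infty$ |
|---|---|
| $\sqrt{I\log I}\ll K-I\ll I$ | $I\log\frac I{K-I}$ |
| $K/I\to\kappa\in(1,\infty)$ | $I\big(\kappa\log\frac\kappa{\kappa-1}-1\big)$ |
| $I\ll K\ll I^2/\log I$ | $I^2/(2K)$ |

For every $I$, comparing (4) with an integral gives $\Phi(2I)\le(2\log2-1)I<0.39I$. In contrast, the loss per channel of the SSDP is unbounded. Apply (6) and (8) with $r_K=\lceil\sqrt{2I\log I}\rceil$, and use $m_I\ge m_K$. This gives
$$\frac I2\log\frac I{\log I}-O(I)\ \le\ G(I,d,I)\ \le\ \log I!.\tag{11}$$

**Separation error.** On the mixture of Theorem 2, the loss (11) also affects the estimated signals. Normalize the columns of $A$, which leaves $m_I$ unchanged, and suppose that the estimators are given the true covariance $\hat R$. The total source power is $\operatorname{tr}\hat R\le I+1$.

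For any $B$ in (3), Hadamard's inequality gives $\det C\ge\det\hat R\ge(1-1/I)^I$. By (3) and the arithmetic–geometric mean inequality, the estimate $B^{-1}x$ has expected power
$$\operatorname{tr}C\ge(I-1)e^{m_I/I}=\Omega\big(I\sqrt{I/\log I}\big).$$
By the triangle inequality, the ratio of source power to mean squared error is at most $-5\log_{10}(I/\log I)+O(1)$ dB, whichever $I$ sources are selected from $\hat R$. The free-variance ML estimate is $v^\circ$, and its Wiener filter achieves at least $0$ dB. On this example, the improvement anticipated in [1] therefore grows without bound.

**Neighborhood size.** Suppose that $\hat R$ averages $T$ bins and that each active source is charged a penalty $\gamma>0$, as in Akaike's criterion. A minimizer of $TL(v)+\gamma\|v\|_0$ with $n>I$ active sources must satisfy $\gamma\le T(m_{n-1}-m_n)$. By the proof of Theorem 1 and (5), the right-hand side is at most $TI^2/(2(n-I)^2)$. Hence
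$$n\le I\big(1+\sqrt{T/(2\gamma)}\big).$$
For a fixed penalty, retaining of order $I^2$ sources thus requires neighborhoods of at least order $I^2$ bins, whatever the mixing matrix and the full-rank data.

## 7 Conclusion

We have bounded the likelihood gain of $J$ active sources over $K$ in the local Gaussian model by the explicit quantity $\Phi(K)-\Phi(J)$. The bound is exact in stereo and asymptotically exact under the conditions of Corollary 1. For $J=d$, it has the correct order for all $I$ and $K$.

Two leading constants remain undetermined. For the SSDP, the two sides of (11) differ asymptotically by a factor of two. For $K$ of order $I^2/\log I$ or larger, we have only the order of the gain, apart from the exact cases of Theorem 1. Our results also concern the worst case, and the upper bounds control likelihood rather than signal distortion. Measuring the loss of Algorithm 1 on recorded multichannel audio would show how closely real mixtures approach these limits.

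## References

1. Vincent, E., Arberet, S., Gribonval, R.: Underdetermined instantaneous audio source separation via local Gaussian modeling. In: Proc. ICA (2009)
2. Xiao, M., Xie, S., Fu, Y.: A statistically sparse decomposition principle for underdetermined blind source separation. In: Proc. ISPACS (2005)
3. Duong, N.Q.K., Vincent, E., Gribonval, R.: Under-determined reverberant audio source separation using a full-rank spatial covariance model. IEEE Trans. Audio Speech Lang. Process. 18 (2010)
4. Wipf, D.P., Rao, B.D.: An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. IEEE Trans. Signal Process. 55 (2007)
5. de Hoog, F.R., Mattheij, R.M.M.: Subset selection for matrices. Linear Algebra Appl. 422 (2007)
6. Avron, H., Boutsidis, C.: Faster subset selection for matrices and applications. SIAM J. Matrix Anal. Appl. 34 (2013)
7. Nikolov, A., Singh, M., Tantipongpipat, U.T.: Proportional volume sampling and approximation algorithms for A-optimal design. In: Proc. SODA (2019)
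8. Dereziński, M., Warmuth, M.K., Hsu, D.: Leveraged volume sampling for linear regression. In: Proc. NeurIPS (2018)
9. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012)
10. Srivastava, N., Trevisan, L.: An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In: Proc. SODA (2018)
11. Tipping, M.E., Faul, A.C.: Fast marginal likelihood maximisation for sparse Bayesian models. In: Proc. AISTATS (2003)
12. Zwiernik, P., Uhler, C., Richards, D.: Maximum likelihood estimation for linear Gaussian covariance models. J. R. Stat. Soc. B 79 (2017)
13. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley (1982)
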